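\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The logarithm of a product of unitary random matrices\\
-- convergence up to the critical time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the radius of convergence of the Baker--Campbell--Hausdorff series
for a product of $M$ unitary $N\times N$ random matrices
$e^{i\sqrt{t/M}H_k}$. The generators are independent and unitarily invariant,
with a common centered, compactly supported limiting spectrum of variance $m_2$
and no outliers. As $N\to\infty$ and then $M\to\infty$, the radius tends to
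$\sqrt{t_c/t}$, where $t_c=4/m_2$ is the time at which the spectral gap of the
product closes. For a symmetric spectrum the two thresholds agree exactly at
every sufficiently large $M$. We also show that for arbitrary $*$-free
operators of norms $a_k<\pi$ the classical convergence condition
$\sum a_k<\pi$ can be replaced by $\sum\sin^2(a_k/2)<1$, and that this is sharp.
\end{abstract}

\section{Introduction}

A time dependent quantum evolution is often described by a single effective
hamiltonian, the logarithm of the evolution operator. This logarithm is
computed from the Magnus series, which for a product $e^{x_1}\cdots e^{x_M}$
becomes the Baker--Campbell--Hausdorff (BCH) series. For Hilbert space
operators the series converges when
\begin{equation}\label{classical}
\|x_1\|+\dots+\|x_M\|<\pi ,
\end{equation}
and in general the constant $\pi$ cannot be increased. See \cite{MN,CASAS}, and
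\cite{LAKOS} for the history, which goes back to Mityagin.

Janik and Wieczorek \cite{JW} studied a product of $M$ large random unitary
matrices with generators of size $\sqrt{t/M}$. Its limiting eigenvalue density,
which is that of free unitary Brownian motion \cite{BIANE}, depends on the
generators only through their variance $m_2$. The density has a gap around
$-1$ which closes at $t_c=4/m_2$. For this product the sum in
(\ref{classical}) grows like $\sqrt{tM}$, so in the limit the classical
condition covers no positive time at all.

Our aim is to find out for how long the effective hamiltonian of this unitary
diffusion is given by its series. For bounded generators without outliers, and
with $N\to\infty$ taken before $M\to\infty$, we show that the series converges
for $t<t_c$ and diverges for $t>t_c$. We also find the sharp counterpart of
(\ref{classical}) for free operators. It implies convergence whenever
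$\sum\|x_k\|^2\le4$.

These facts cannot be read off from the eigenvalue density. A radius of
convergence involves complex couplings, for which the product is not normal.
Moreover the second moment of the effective hamiltonian is a polynomial in $t$
for $t<t_c$, and so shows no singularity.

For matrix Brownian motions the Magnus series is known to converge up to a
positive stopping time \cite{KPP}. The closest large $N$ results concern the
Brown measure and the spectrum of free multiplicative Brownian motions
\cite{DHK,HH,BCKP}. In particular Hall and Ho showed that the topology of the
support does not depend on the complex covariance parameter, which makes
convergence for $t<t_c$ a natural guess. To our knowledge the radius of the
series has not been determined before, either for random or for free factors.

\section{The effective hamiltonian of a product}

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state
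$\tau$, for example the $N\times N$ matrices with the normalized trace. We
write $\langle a,b\rangle=\tau(b^*a)$ and $\|a\|_2^2=\langle a,a\rangle$.
Given $x_1,\dots,x_M\in\mathcal A$ we put, for small complex $z$,
\begin{equation}\label{series}
U(z)=e^{zx_1}\cdots e^{zx_M},\qquad
L(z)=\log U(z)=\sum_{n\ge1}z^nZ_n .
\end{equation}
Thus $Z_1=\sum x_k$ and $Z_2=\frac12\sum_{j<k}[x_j,x_k]$. Let $R$ be the radius
of convergence of (\ref{series}) in operator norm. The BCH series $\sum Z_n$
converges to a logarithm of $U(1)$ if $R>1$, and diverges if $R<1$.

A tuple of matrices \emph{converges strongly} to $(x_1,\dots,x_M)$ if the
normalized trace and the norm of every $*$-polynomial converge. The unitary
diffusion corresponds to
\[
x_k=i\sqrt{t/M}\,H_k ,
\]
with independent unitarily invariant hermitian $N\times N$ matrices $H_k$. We
assume that, almost surely, the eigenvalue distribution of each $H_k$ tends to
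a compactly supported law $\rho_H$, and the eigenvalues eventually lie in
every neighbourhood of its support. We also assume that $\rho_H$ has mean zero
and variance $m_2>0$. By the theorem of Collins and Male
\cite[Theorem 1.4]{CM}, $(H_1,\dots,H_M)$ then converges strongly, almost
surely, to free self-adjoint elements $(h_1,\dots,h_M)$ of law
$\rho_H$.\footnote{That theorem adjoins independent Haar unitaries to a
strongly convergent tuple. Apply it to the diagonal matrices of eigenvalues,
ordered so that their joint distribution tends to $\rho_H^{\otimes M}$.}
This is the only property of the matrices that we use. We denote the radius by
$R_{M,N}$ for the matrices and by $R_M$ for their free limit.

\begin{theorem}\label{diffusion}
{\rm(a)} Almost surely, each of $R_M$, $\liminf_N R_{M,N}$ and
$\limsup_N R_{M,N}$ tends to $\sqrt{t_c/t}$ as $M\to\infty$, where $t_c=4/m_2$.

{\rm(b)} Let $\rho_H$ be symmetric. There is $M_0$, depending only on $\rho_H$,
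such that for $M\ge M_0$, almost surely,
\[
\lim_{N\to\infty}R_{M,N}=R_M=\sqrt{t_c(M)/t}\,.
\]
Here $t_c(M)$ is the smallest positive solution of
\begin{equation}\label{tcM}
\int\frac{\rho_H(du)}{\cos^2\big(\frac u2\sqrt{t_c(M)/M}\big)}=\frac M{M-1}\,.
\end{equation}
It is also the first time at which $-1$ belongs to the spectrum of the product
of the free factors.
\end{theorem}

Expanding (\ref{tcM}) shows where the fourth moment $m_4$ enters:
\[
t_c(M)=\frac4{m_2}\Big[1+\frac1M\Big(1-\frac{2m_4}{3m_2^2}\Big)+O(M^{-2})\Big].
\]
In the second result the generators need not be normal, centered or
identically distributed.

\begin{theorem}\label{criterion}
Let $M\ge2$ and $a_1,\dots,a_M\in(0,\pi)$.

{\rm(a)} If the $x_k$ are $*$-free, $\|x_k\|\le a_k$ and
\begin{equation}\label{sines}
\sum_{k=1}^M\sin^2\frac{a_k}2<1 ,
\end{equation}
then $R>1$. The same holds, for all large $N$, for matrices converging
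strongly to $(x_1,\dots,x_M)$.

{\rm(b)} Suppose that (\ref{sines}) fails. Let $x_k=ia_kb_k$, where the $b_k$
are free self-adjoint unitaries of trace zero. Then $R$ is the solution in
$(0,1]$ of $\sum\sin^2(Ra_k/2)=1$.
\end{theorem}

For $M=2$ condition (\ref{sines}) reduces to (\ref{classical}). For equal norms
it allows $a_k<2\arcsin(1/\sqrt M)$ in place of $a_k<\pi/M$.

We set up the method in section 3. The lower bounds on the radii are proved in
section 4 and the upper bounds in section 5.

\section{The $S$-transform with a variance}

\subsection*{Logarithms and spectra}

Consider the compact set
\[
\Sigma_r=\{(z,w):|z|\le r,\ w\in\spec U(z)\}.
\]
We call $r$ \emph{admissible} if there is a continuous function $\ell$ on
$\Sigma_r$ with $e^{\ell(z,w)}=w$. The spectrum is allowed to cross the
negative axis.

\begin{lemma}\label{log}
If $r$ is admissible, then $R\ge r$. The same holds, for all large $N$, for
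matrices converging strongly to the $x_k$.
\end{lemma}

\begin{proof}
Normalize $\ell(0,1)=0$ and take a continuous extension $\tilde\ell$ to $\C^2$.
Near $\Sigma_r$ the function $\ell=\tilde\ell+\log(we^{-\tilde\ell})$, with the
principal branch, is a continuous logarithm of $w$. It is therefore
holomorphic. Then $\frac1{2\pi i}\oint\ell(z,w)(w-U(z))^{-1}dw$, taken around
$\spec U(z)$, is holomorphic for $|z|<r$ and equals $L(z)$ near zero.

For the matrices it suffices to show that their sets $\Sigma_r^{(N)}$, which
are uniformly bounded, eventually lie in any given neighbourhood of
$\Sigma_r$. If $|z|\le r$ and $(z,w)\notin\Sigma_r$, there is a $*$-polynomial
$A$ in the $x_k$ with $\|1-A(w-U(z))\|<\frac12$. By strong convergence this
inequality persists for large $N$ on a fixed neighbourhood of $(z,w)$. So the
sets $\Sigma_r^{(N)}$ cannot accumulate at $(z,w)$.
\end{proof}

\subsection*{An addition law}

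From now on $p\in\C$, $q=1-p$, $P=|p|^2$ and $Q=|q|^2$. We read $1/0$ as
$\infty$. We say that $g$ is \emph{$p$-centered} if $q+pg$ is invertible and
\[
c=(g-1)(q+pg)^{-1}
\]
has trace zero. We then call $v=\|c\|_2^2$ its \emph{variance}. Note that
\begin{equation}\label{cayley}
1-pc=(q+pg)^{-1},\qquad 1+qc=g(1-pc).
\end{equation}
The operator $c$ is the resolvent used by Lakos \cite{LAKOS}. A scalar $\alpha$
for which $\alpha g$ is $p$-centered is a value at $-p$ of Voiculescu's
$S$-transform of $g$ \cite{VOIC}. To control invertibility we keep track of the
variance as well. Put
\[
s_p(v)=\int_0^v\frac{dy}{(1+Py)(1+Qy)},\qquad T_p=s_p(\infty).
\]
In the variable $-q/p$, the function $T_p$ is the lifetime function of
\cite{DHK}. We have $T_0=T_1=\infty$ and $T_{1/2}=4$. For other $p\in(0,1)$,
\begin{equation}\label{T}
s_p(v)=\frac1{p-q}\log\frac{1+p^2v}{1+q^2v},\qquad
T_p=\frac{2\log(p/q)}{p-q}\ge4+\frac43(p-q)^2 .
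\end{equation}
When $pq\ne0$, the substitution $y\to1/(PQy)$ gives
\begin{equation}\label{reflect}
s_p(v)+s_p\big(1/(PQv)\big)=T_p .
\end{equation}

We use the following result of Haagerup and Larsen \cite[Proposition 4.1]{HL}:
\begin{equation}\label{HL}
\begin{gathered}
\text{if $a,b$ are $*$-free and $\tau(a)=\tau(b)=0$,}\\
\text{then $ab$ has spectral radius $\|a\|_2\|b\|_2$.}
\end{gathered}
\end{equation}
The factorization in the next proof follows Haagerup's approach to the
$S$-transform \cite{HAAG}. Lehner \cite{LEHNER} used (\ref{HL}) in a similar
way for sums.

\begin{lemma}\label{add}
Let $g_1,\dots,g_n$ be $*$-free and $p$-centered, with variances $v_k$. If
$\sum s_p(v_k)<T_p$, then $g_1\cdots g_n$ is $p$-centered and its variance
satisfies $s_p(v)=\sum s_p(v_k)$.
\end{lemma}

\begin{proof}
By induction we may take $n=2$. By (\ref{reflect}) the hypothesis means that
$PQv_1v_2<1$. From (\ref{cayley}),
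\[
(1-pc_1)(q+pg_1g_2)(1-pc_2)=1+pq\,c_1c_2 .
\]
By (\ref{HL}) the right side is inverted by a norm convergent geometric series.
The operator $c$ belonging to $g_1g_2$ is therefore
\[
c=\sum_{j\ge0}(-pq)^j\big[(c_1c_2)^jc_1+c_2(c_1c_2)^j
+q(c_1c_2)^{j+1}-p(c_2c_1)^{j+1}\big].
\]
By freeness these words have trace zero and are orthogonal. The $2$-norm of
each is the product of the $2$-norms of its letters. Hence $\tau(c)=0$ and
\[
v=\frac{v_1+v_2+(P+Q)v_1v_2}{\Delta},\qquad \Delta=1-PQv_1v_2 .
\]
It follows that $1+Pv=(1+Pv_1)(1+Pv_2)/\Delta$, and likewise with $Q$. Also
$\partial v/\partial v_1=(1+Pv_2)(1+Qv_2)/\Delta^2$. Thus
$\partial s_p(v)/\partial v_1=s_p'(v_1)$, and we integrate from $v_1=0$.
\end{proof}

\subsection*{A single factor}

For a Hilbert space operator with $\|x\|\le a\le\pi$ and a vector $\eta$,
\begin{equation}\label{angle}
\re\langle e^x\eta,\eta\rangle\ge\cos a\,\|e^x\eta\|\,\|\eta\| .
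\end{equation}
Indeed the curve $e^{ux}\eta/\|e^{ux}\eta\|$ moves on the unit sphere with speed
at most $a$. This is the inequality behind (\ref{classical}) in
\cite{MN,CASAS}. We apply it in $L^2(\mathcal A,\tau)$ to $\eta=1-pc$. By
(\ref{cayley}) the normalized overlap of $g\eta$ with $\eta$ is
\[
O_p(v)=\frac{1-q\bar p\,v}{\sqrt{(1+Pv)(1+Qv)}}\,.
\]
Since $|p+q|=1$,
\begin{equation}\label{modulus}
1-|O_p(v)|^2=\frac v{(1+Pv)(1+Qv)}\,.
\end{equation}
As $v$ goes from $0$ to $1/|pq|$, the modulus $|O_p(v)|$ thus decreases strictly
from $1$ to its infimum
\[
\beta_p=\sqrt{1-(|p|+|q|)^{-2}}\,.
\]

\begin{lemma}\label{concave}
For $0\le v\le v_*$ and $0<v_*<\infty$,
\[
\frac{s_p(v)}{s_p(v_*)}\le\frac{1-|O_p(v)|}{1-|O_p(v_*)|}\,.
\]
\end{lemma}

\begin{proof}
Regard $O=O_p$ as a function of $s=s_p(v)$. Applying
$\frac d{ds}=(1+Pv)(1+Qv)\frac d{dv}$ twice gives $O''=\frac14(P-Q)^2O$. Hence
\[
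O(s+d)+O(s-d)=2\cosh\big(\half(P-Q)d\big)\,O(s),
\]
so $|O|$ is convex in $s$. Therefore $1-|O|$ is concave, and it vanishes at
$s=0$.
\end{proof}

For $0<a<\pi/2$ consider the open ellipse
\[
E_a=\{p:|p|+|q|<1/\sin a\}=\{p:\beta_p<\cos a\},
\]
which contains $[0,1]$. We now continue the $S$-transform to all of it.

\begin{lemma}\label{center}
Let $\|x\|\le a<\pi/2$, $|z|<1$ and $p\in E_a$. There is exactly one
$\alpha\ne0$ such that $\alpha e^{zx}$ is $p$-centered with variance
$v<1/|pq|$. It has the form $e^{\sigma(z,p)}$, where $\sigma$ is holomorphic and
$\sigma(0,p)=0$. Moreover $|O_p(v)|\ge\cos a$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of all such triples $(z,p,\alpha)$. The last
inequality holds on $\mathcal S$ by (\ref{angle}). On $\mathcal S$ we also have
\begin{equation}\label{derivative}
\alpha\,\partial_\alpha\tau(c)=\tau\big((1+qc)(1-pc)\big)=1-pq\,\tau(c^2),
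\end{equation}
which is nonzero because $|\tau(c^2)|\le v$. So the projection of $\mathcal S$
to $(z,p)$ is locally biholomorphic.

We show that it is proper. Let $(z_n,p_n,\alpha_n)\in\mathcal S$ and
$(z_n,p_n)\to(z,p)$, with $|z|<1$ and $p\in E_a$. Choose $v_*<1/|pq|$ with
$|O_p(v_*)|<\cos a$. By monotonicity $v_n<v_*$ for large $n$. The identity
$1+q_nc_n=\alpha_ne^{z_nx}(1-p_nc_n)$ then bounds $|\alpha_n|$ above and below.
Along a subsequence $\alpha_n\to\alpha\ne0$ and $v_n\to v\le v_*$.

Suppose that $q+p\alpha e^{zx}$ is not invertible. Then $q+p\alpha e^\xi=0$ for
some $\xi\in\spec(zx)$. Put $\delta=\sqrt{v_*-v}$. The operator $z_nx\oplus\xi$
on $L^2\oplus\C$ has norm at most $a$, and
\[
\alpha_ne^{z_nx\oplus\xi}\big[(1-p_nc_n)\oplus(-p\delta)\big]
=(1+q_nc_n)\oplus(q\delta\,\alpha_n/\alpha).
\]
In the limit (\ref{angle}) gives $|O_p(v_*)|\ge\cos a$, a contradiction. So
$q+p\alpha e^{zx}$ is invertible, the $c_n$ converge, and
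$(z,p,\alpha)\in\mathcal S$.

The projection is thus a covering of a convex domain. Over $z=0$ its only point
is $\alpha=1$. So it has one sheet, and $\alpha$ has a holomorphic logarithm
vanishing at $z=0$.
\end{proof}

\section{The domain of convergence}

Suppose that $\sigma(z,p)$ is continuous and $e^{\sigma(z,p)}U(z)$ is
$p$-centered, for all $|z|\le r$ and $0\le p\le1$. Then $r$ is admissible.
Indeed
\begin{equation}\label{homotopy}
(z,w)\longmapsto q+p\,e^{\sigma(z,p)}w,\qquad 0\le p\le1,
\end{equation}
is a homotopy of nowhere vanishing functions on $\Sigma_r$. It joins $1$ to
$e^{\sigma(z,1)}w$, and we can lift it through the exponential.

\subsection*{The unitary diffusion}

By scaling we may take $t=m_2=1$, so that $\sqrt{t_c/t}=2$. Let $h$ have law
$\rho_H$. Lemma \ref{center}, applied to $e^{i\zeta h}$, gives holomorphic
functions $\sigma(\zeta,p)$ and $c(\zeta,p)$ for small $\zeta$ and for $p$ in a
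complex neighbourhood of $[0,1]$. With $X=\sigma+i\zeta h$ we have
$c=X+(\frac12-p)X^2+O(X^3)$. The condition $\tau(c)=0$ yields
\begin{equation}\label{expansion}
\sigma=-(p-\half)\zeta^2+O(\zeta^3),\qquad c=i\zeta h+\zeta^2f(\zeta,p),
\end{equation}
with $f$ holomorphic. Put $\zeta=z/\sqrt M$. As $M\to\infty$,
\begin{equation}\label{limit}
M\sigma(\zeta,p)\to-(p-\half)z^2,\qquad M s_p\big(v(\zeta,p)\big)\to|z|^2 ,
\end{equation}
uniformly for bounded $z$ and for $p$ in a smaller neighbourhood of $[0,1]$.
The first limit is the $S$-transform found in \cite{JW}. The second does not
depend on the phase of $z$.

Since $T_p\ge4$ on $[0,1]$, Lemma \ref{add} and (\ref{homotopy}) show that every
$r<2$ is admissible for large $M$. With Lemma \ref{log} this proves the lower
bounds in Theorem \ref{diffusion}(a).

Now let $\rho_H$ be symmetric and put $r_M=\sqrt{t_c(M)}$. By (\ref{tcM}),
$r_M\to2$. If $g$ is $p$-centered, then $g^{-1}$ is $q$-centered with $c$
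replaced by $-c$. Symmetry and the uniqueness in Lemma \ref{center} therefore
give $v(\zeta,p)=v(\zeta,q)$ and $c(\zeta,\frac12)=2i\tan(\zeta h/2)$. By
(\ref{expansion}) the second derivative of $v$ in real $p$ is $O(|\zeta|^3)$.
Since the Taylor coefficients of the tangent are nonnegative, we get for
$0\le p\le1$
\[
v(\zeta,p)\le4\,\tau\big(\tan^2(|\zeta|h/2)\big)+C|\zeta|^3(p-q)^2 .
\]
For $0\le y\le4$ one has $(1+p^2y)(1+q^2y)\ge(1+y/4)^2$. So
$s_p(v)\le v/(1+v/4)$ for $v\le4$. For large $M$ and all $|z|<r_M$ it follows
that
\[
Ms_p(v)\le4M\Big(1-\frac1{\tau(\cos^{-2}(|\zeta|h/2))}\Big)
+\frac{C'(p-q)^2}{\sqrt M}<4+\frac43(p-q)^2\le T_p .
\]
Thus every $r<r_M$ is admissible. This is the lower bound in Theorem
\ref{diffusion}(b).

\subsection*{Generators of norm less than $\pi/2$}

We turn to Theorem \ref{criterion}(a). Condition (\ref{sines}) is open, so by
rescaling it suffices to show that it makes every $r<1$ admissible.

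Suppose first that all $a_k<\pi/2$. Let $\sigma_k$ and $v_k$ be given by Lemma
\ref{center}. For $0<p<1$ take $v_*=1/(pq)$, so that $O_p(v_*)=0$ and
$s_p(v_*)=T_p/2$. By Lemma \ref{concave},
\[
\sum_ks_p(v_k)\le\frac{T_p}2\sum_k(1-\cos a_k)<T_p .
\]
For $p=0,1$ the required inequality is automatic. Lemma \ref{add} and
(\ref{homotopy}), with $\sigma=\sum\sigma_k$, finish this case.

\subsection*{One large generator}

At most one $a_k$ can be $\pi/2$ or larger. A cyclic permutation of the factors
does not change $\Sigma_r$, so let it be $a_1$. Lemma \ref{center} does not
apply to this factor. We use its spectral parameter as the independent variable
in place of $p$.

By (\ref{sines}) we can choose $a\in(a_1,\pi)$ and $\beta$ with
\begin{equation}\label{betas}
0<-\cos a<\beta<1-\sum_{k\ge2}(1-\cos a_k).
\end{equation}
Let $g=e^{zx_1}$. For $|z|\le r$ and $\lambda\in\C$ with $e^\lambda\notin\spec g$,
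put
\[
y=g(g-e^\lambda)^{-1},\qquad p=\tau(y),\qquad D=\|y-p\|_2^2 ,
\]
\[
K(u)=\frac{u-p\bar q}{\sqrt{(u+P)(u+Q)}}\quad(D\le u\le\infty),\qquad
\kappa=\inf_{u>D}|K(u)| .
\]
Here $K(\infty)=1$ and $K(u)=\overline{O_p(1/u)}$ for $u>0$. The number $K(D)$
is the normalized overlap of the nonzero vectors $y$ and $y-1$. By
(\ref{modulus}), $(1-\kappa^2)^{-1}$ equals $(|p|+|q|)^2$ if $D\le|pq|$, and
$P+Q+D+PQ/D$ otherwise. So $\kappa$ is continuous in $(z,\lambda)$. The three
sets
\[
\Omega_0=\{\kappa<\beta\},\quad \Omega_1=\{\kappa>-\cos a\},\quad
\Omega_2=\{\operatorname{dist}(\lambda,2\pi i\mathbb Z)<a\}
\]
are open in $\{|z|\le r\}\times\C$ and $2\pi i$-periodic in $\lambda$. They cover
this space, because $\Omega_2$ contains all points with $e^\lambda\in\spec g$.

\medskip\noindent\emph{Step 1: $\Omega_0$ gives points outside the spectrum.}
On $\Omega_0$ we have $\beta_p<\beta$, so $p$ stays in a compact subset of
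$E_{a_k}$ for each $k\ge2$. Hence $\sigma=\sum_{k\ge2}\sigma_k(z,p)$ is
continuous and bounded there. By the definition of $\kappa$ there is $v_*<1/D$
with $|O_p(v_*)|<\beta$, and we may take $v_*\le1/|pq|$. Monotonicity gives
$v_k<v_*$ for $k\ge2$. Lemma \ref{concave} and (\ref{betas}) then give
$\sum_{k\ge2}s_p(v_k)<s_p(v_*)$. So
\[
g'=e^\sigma e^{zx_2}\cdots e^{zx_M}
\]
is $p$-centered, with an operator $c'$ of variance $v'<1/D$. By (\ref{cayley}),
\[
(gg'-e^\lambda)(1-pc')=(g-e^\lambda)\big(1+(y-p)c'\big),
\]
which is invertible by (\ref{HL}). Therefore
\begin{equation}\label{outside}
e^{\lambda-\sigma}\notin\spec U(z)\qquad\text{on }\Omega_0 .
\end{equation}

\medskip\noindent\emph{Step 2: the other points carry an integer label.}
We construct a continuous function $n:\Omega_1\cup\Omega_2\to\mathbb Z$ with
$n(z,\lambda+2\pi i)=n(z,\lambda)+1$. On $\Omega_2$ define it by
$|\lambda-2\pi in|<a$.

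On $\Omega_1$ write $\phi=\im\lambda$. No $K(u)$ lies in $(-\infty,0]$, since
otherwise $K$ would vanish at $p\bar q\ge u$. We have $g(y-1)=e^\lambda y$, so
(\ref{angle}) gives $\re e^{i\phi}K(D)\ge\cos a$. As $|K(D)|>-\cos a$, the
number $e^{i\phi}K(D)$ also avoids $(-\infty,0]$. We can thus define a
continuous integer by
\begin{equation}\label{label}
2\pi n=\phi+\Arg K(D)-\Arg\big(e^{i\phi}K(D)\big),
\end{equation}
with principal arguments.

The two definitions agree on $\Omega_1\cap\Omega_2$. To see this, let
$\xi\in\lambda+2\pi i\mathbb Z$ satisfy $|\xi|<a$. Apply (\ref{angle}) to
$zx_1\oplus\xi$ and the vector $(y-1)\oplus\sqrt{u-D}$. This gives
$\re e^{i\phi}K(u)\ge\cos a$, so $e^{i\phi}K(u)$ avoids $(-\infty,0]$ for every
$u\in[D,\infty]$. By continuity we may replace $K(D)$ in (\ref{label}) by
$K(\infty)=1$, and we obtain the first definition.

\medskip\noindent\emph{Step 3: the labels give a logarithm.}
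Choose a continuous function $0\le\chi\le1$, periodic in $\lambda$, which is $0$
outside $\Omega_0$ and $1$ outside $\Omega_1\cup\Omega_2$. The map
$\Phi_z(\lambda)=\lambda-\chi\sigma$ is a bounded continuous perturbation of the
identity, so it has Brouwer degree one.

Let $e^\theta\in\spec U(z)$. By (\ref{outside}) every point of the compact set
$\Phi_z^{-1}(\theta)$ has a label. The labels split this set into finitely many
compact pieces. Let $d_j$ be the degree of $\Phi_z$ over $\theta$ on a small
neighbourhood of the piece with label $j$. Then $\sum d_j=1$. By the stability
of the degree, the integer $\sum jd_j$ is locally constant in $(z,\theta)$.
Adding $2\pi i$ to $\theta$ raises all labels by one, and so raises $\sum jd_j$
by one. Therefore
\[
\ell(z,e^\theta)=\theta-2\pi i\sum_jj\,d_j
\]
is a well defined continuous logarithm on $\Sigma_r$. This completes the proof
of Theorem \ref{criterion}(a).

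\section{Divergence beyond the critical time}

In this section the $x_k$ are antihermitian, so $U(r)$ is unitary for real $r$.
The principal argument has the smallest second moment among all effective
hamiltonians. We denote this moment by
\[
J(r)=\tau\big((\Arg U(r))^2\big).
\]
We will show that a convergent series would produce a still smaller moment
after the gap has closed.

\subsection*{The second moment}

\begin{lemma}\label{obstruction}
Let $U_j(z)$ be products of the form (\ref{series}) with antihermitian
generators, possibly of different lengths and in different algebras. Suppose
that their radii are at least $r_1$, and that for some $\delta\in(0,r_1)$:
\begin{enumerate}
\item[\rm(i)] $\|U_j(z)\|_2$ is bounded uniformly in $j$ and $|z|<r_1$;
\item[\rm(ii)] $-1\notin\spec U_j(r)$ for $0\le r\le\delta$;
\item[\rm(iii)] $J_j(r)$ converges to a limit $J(r)$ for $0<r<r_1$.
\end{enumerate}
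Then there is a real analytic $F$ on $(0,r_1)$ such that $F=J$ on $(0,\delta)$
and $F\ge J$ on $(0,r_1)$.
\end{lemma}

\begin{proof}
Put $F_j(z)=-\tau(L_j(z)^2)$. We use three properties of the Brown measure
$\mu_b$ \cite{BROWN}, which for a matrix is the eigenvalue distribution. For
entire $f$ one has $\tau(f(b))=\int f\,d\mu_b$ and $\mu_{f(b)}=f_*\mu_b$, and
Weyl's inequality $\int|w|^2d\mu_b\le\|b\|_2^2$ holds. Since
$\re w^2\le|e^w|^2+|e^{-w}|^2$ and $U_j(z)^{-1}=U_j(\bar z)^*$, they give
\[
\re F_j(z)\ge-\|U_j(z)\|_2^2-\|U_j(\bar z)\|_2^2 .
\]
As $F_j(0)=0$, a subsequence converges to a holomorphic function $F$ on
$|z|<r_1$. For real $r$ the operator $L_j(r)$ is an antihermitian logarithm of
$U_j(r)$, so $F_j(r)\ge J_j(r)$. For $r\le\delta$ it is the principal logarithm,
by (ii) and analyticity, and equality holds.
\end{proof}

To compute $J$ we use the Green's function on the negative axis,
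\[
G_r(\omega)=\re\tau\big((1+e^\omega U(r))^{-1}\big),\qquad\omega>0 .
\]
Expand it in powers of $e^{-\omega}$ and compare with the Fourier series
$\theta^2=\pi^2/3+4\sum_{n\ge1}(-1)^nn^{-2}\cos n\theta$. This gives
\begin{equation}\label{J}
J(r)=\frac{\pi^2}3-4\int_0^\infty\omega\,G_r(\omega)\,d\omega .
\end{equation}
If $0<p<1$ and $e^\sigma U(r)$ is $p$-centered, then by (\ref{cayley})
\begin{equation}\label{green}
\tau\big((1+e^\omega U(r))^{-1}\big)=q\qquad\text{for }\omega=\log(p/q)+\sigma .
\end{equation}
We will use this to change the variable in (\ref{J}) from $\omega$ to $p$. For
positive operators, logarithmic moments were expressed through the
$S$-transform by Haagerup and M\"oller \cite{HM}. What matters in the unitary
case is that part of the range of $p$ drops out after the transition.

\subsection*{The diffusion limit}

Take again $t=m_2=1$, fix $r>0$ and put
\[
\omega(p)=\log(p/q)-(p-\half)r^2=(p-\half)(T_p-r^2).
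\]
On $[\frac12,1)$ the function $T_p$ increases from $4$ to $\infty$. Let
$p_*=\frac12$ if $r\le2$, and let $p_*>\frac12$ solve $T_{p_*}=r^2$ if $r>2$.
Then $\omega$ maps $(p_*,1)$ onto $(0,\infty)$.

For each $p$ in this interval, Lemma \ref{add} applies to the free factors when
$M$ is large. By (\ref{limit}) and (\ref{green}), $G_r(\omega(p))\to1-p$. Since
$|G_r(\omega)|\le1/(e^\omega-1)$, we may pass to the limit in (\ref{J}). An
integration by parts gives
\begin{equation}\label{Jlimit}
\lim_{M\to\infty}J(r)=\frac{\pi^2}3-2\int_{p_*}^1\omega^2dp
=r^2-\frac{r^4}{12}+2\int_{1/2}^{p_*}\omega^2dp .
\end{equation}
Here we used $\int_0^1\log^2(p/q)\,dp=\pi^2/3$ and
$\int_0^1(p-\frac12)\log(p/q)\,dp=\frac12$. The last term of (\ref{Jlimit})
vanishes for $r\le2$ and is positive for $r>2$.

We check the other hypotheses of Lemma \ref{obstruction}. By freeness
$\|U(z)\|_2^2=\tau(e^{-2h\im z/\sqrt M})^M$. This is bounded for bounded $z$,
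because $\tau(h)=0$. For (ii) take $\delta=1$, and fix a small complex disc
around $p=\frac12$ on which $T_p>2$. For $r\le1$ the function $\omega(p)$
vanishes at $\frac12$ with derivative $4-r^2\ge3$. By (\ref{limit}) and
Rouch\'e's theorem, $\log(p/q)+M\sigma(r/\sqrt M,p)$ has a zero in the disc, for
all large $M$ and all $r\le1$. At this zero $Ms_p(v)<2$, and Lemma \ref{add}
says that $q(1+U(r))$ is invertible.

Suppose that $R_M\ge r_1>2$ for infinitely many $M$. The function of Lemma
\ref{obstruction} must then be $F(r)=r^2-r^4/12$. For $r>2$ this is smaller
than (\ref{Jlimit}), a contradiction.

Suppose next that $\limsup_NR_{M,N}>r_1>2$ for infinitely many $M$. For fixed
$M$, the matrix values of $J(r)$ and $\|U(z)\|_2$ converge to the free ones.
The convergence is uniform on bounded sets, because the generators are bounded
and $\Arg^2$ is continuous on the circle. Property (ii) passes to large $N$ by
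the proof of Lemma \ref{log}. So we can choose $N=N(M)$ with $R_{M,N}>r_1$, so
large that (i)--(iii) hold with the same limit (\ref{Jlimit}). This gives the
same contradiction and completes the proof of Theorem \ref{diffusion}(a).

\subsection*{Symmetric generators at finite $M$}

Let $x_k=ih_k$, where now the $h_k$ are any free nonzero self-adjoint elements
with symmetric laws. For $r\max\|h_k\|<\pi$ define the strictly increasing
function
\[
\Gamma(r)=\sum_k\Big(1-\frac1{\tau(\cos^{-2}(rh_k/2))}\Big).
\]
Suppose that $\Gamma(r_c)=1$ for some $r_c$ in this range. Each $e^{irh_k}$ is
$\frac12$-centered, with $c_k=2i\tan(rh_k/2)$, and
$\sum s_{1/2}(v_k)=4\Gamma(r)$. By Lemma \ref{add}, $-1\notin\spec U(r)$ for
$0\le r<r_c$. In particular $J$ is real analytic on $(0,r_c)$.

By symmetry, the trace of the operator $c$ belonging to $e^{\sigma+irh_k}$ is
real when $\sigma,r,p$ are real. At $\sigma=0$, $p=\frac12$ its derivative
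(\ref{derivative}) is positive. So near $(r_c,\frac12)$ there are real valued
analytic functions $\sigma_k(r,p)$, vanishing at $p=\frac12$, which make
$e^{\sigma_k+irh_k}$ $p$-centered. Taking $2$-norms in (\ref{cayley}) gives
$e^{2\sigma_k}=(1+q^2v_k)/(1+p^2v_k)$. By (\ref{T}),
\begin{equation}\label{omega}
\omega(r,p):=\log(p/q)+\sum_k\sigma_k=(p-\half)\Big(T_p-\sum_ks_p(v_k)\Big).
\end{equation}
At $p=\frac12$ the last bracket equals $4(1-\Gamma(r))$.

\begin{lemma}\label{finite}
Suppose that $\omega(r_c,\cdot)$ is not identically zero. Then $R\le r_c$ and
$-1\in\spec U(r_c)$. For hermitian matrices converging strongly to the $h_k$,
the upper limit of the radii is also at most $r_c$.
\end{lemma}

\begin{proof}
We work with $r$ near $r_c$ and $p$ in a small fixed interval $[\frac12,p_1]$.
By (\ref{omega}), Lemma \ref{add} and (\ref{green}),
\[
G_r\big(\omega(r,p)\big)=1-p\qquad\text{whenever }\omega(r,p)>0 .
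\]
Thus $\omega(r,\cdot)$ is injective on the set where it is positive. For $r<r_c$
it starts from zero with positive slope, so it cannot return to zero. Hence
$\omega(r_c,\cdot)\ge0$, and by the hypothesis there is $p_0\in(\frac12,p_1)$
with $\omega(r_c,p_0)>0$.

Put $\omega_0(r)=\omega(r,p_0)$, which is positive near $r_c$. Let $p_*(r)$ be
the largest zero of $\omega(r,\cdot)$ in $[\frac12,p_0]$. It equals $\frac12$ for
$r<r_c$. It exceeds $\frac12$ for $r>r_c$, where the initial slope is negative.
In the part $\omega\le\omega_0$ of (\ref{J}) substitute $\omega=\omega(r,p)$,
$p_*\le p\le p_0$, and integrate by parts. We get
\[
J(r)=\tilde J(r)+2\int_{1/2}^{p_*(r)}\omega(r,p)^2dp ,
\]
where
\[
\tilde J(r)=\frac{\pi^2}3-4\int_{\omega_0}^\infty\omega\,G_r(\omega)\,d\omega
-2(1-p_0)\omega_0^2-2\int_{1/2}^{p_0}\omega(r,p)^2dp .
\]
The function $\tilde J$ is real analytic near $r_c$. For its first integral this
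follows from the geometric series for the resolvent, which converges uniformly
for complex $r$ near $r_c$ since $\omega_0(r_c)>0$.

So $J=\tilde J$ just below $r_c$ and $J>\tilde J$ just above. In particular $J$
is not analytic at $r_c$, which forces $-1\in\spec U(r_c)$. If one of the bounds
on the radii failed, we could apply Lemma \ref{obstruction} with $r_1>r_c$, to a
constant sequence or to a subsequence of the matrices. By analyticity $F=J$ on
$(0,r_c)$, and so $F=\tilde J$ near $r_c$. This contradicts $F\ge J$.
\end{proof}

For the symmetric diffusion with $M$ large, $r_c=r_M$. By Lemma \ref{center},
$\omega(r_c,p)=\log(p/q)+M\sigma(r_M/\sqrt M,p)$ is analytic on $(0,1)$, and it
tends to infinity as $p\to1$. So Lemma \ref{finite} applies, and Theorem
\ref{diffusion}(b) is proved.

\subsection*{Sharpness of the norm condition}

For $h_k=a_kb_k$ we have $\Gamma(r)=\sum\sin^2(ra_k/2)$. Theorem
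\ref{criterion}(a) gives $R\ge r_c$ by scaling, and it remains to prove that
$R\le r_c$.

Put $C_k=\cos(r_ca_k)\in(-1,1)$. At $r=r_c$ the centering equation reads
$pe^{\sigma_k}-qe^{-\sigma_k}=C_k(p-q)$. With $u=(p-q)/(2\sqrt{pq})$ its solution
gives
\[
\omega(r_c,p)=\sum_k\arsinh(C_ku)-(M-2)\arsinh u .
\]
If this vanished identically, then $\sum_kC_k^{2j+1}=M-2$ for all $j\ge0$.
Letting $j\to\infty$ would give $M=2$. So Lemma \ref{finite} settles every
$M\ge3$.

For $M=2$ the $b_k$ generate the group $C^*$-algebra of the amenable group
$\mathbb Z_2*\mathbb Z_2$. Hence $R$ is at most the radius for any pair of
traceless $2\times2$ self-adjoint unitaries. Take a pair with
$\tau(b_1b_2)=\cos\phi$. Within its disc of convergence $L(z)$ is traceless, so
\[
2\cos^2\big(\half\sqrt{\det L}\big)=1+\tau(U)
=1+\cos z(a_1+a_2)+(1-\cos\phi)\sin za_1\sin za_2 .
\]
The left side is the square of a holomorphic function. For small $\phi>0$ the
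right side has exactly two zeros near $r_c=\pi/(a_1+a_2)$, counted with
multiplicity. It is positive on the real axis there, so these zeros are complex
conjugate and simple. They must lie outside the disc. Letting $\phi\to0$ gives
$R\le r_c$, which completes the proof of Theorem \ref{criterion}.

\section{Discussion}

We have shown that the critical time of the large $N$ unitary diffusion is also
the time at which the series for its effective hamiltonian stops converging.
The reason is the addition law of Lemma \ref{add}. Each free factor uses up an
amount $s_p(v)$ of a total $T_p$. In the diffusion limit this amount does not
depend on the phase of the coupling. On $0\le p\le1$ the total is smallest at
$p=\frac12$, which corresponds to the eigenvalue $-1$. Together with a convexity
property of the overlap, the same law gives the sharp condition (\ref{sines}).

Several questions remain open. First, we have not decided whether the series
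converges at the critical time itself. Second, it would be interesting to know
whether (\ref{tcM}) gives the radius also for small $M$, for instance for two
GUE matrices. By Theorem \ref{criterion} it does so for all $M\ge2$ when
$\rho_H$ is a symmetric two-point law. Finally, our limits are taken in the
order used in \cite{JW}. The opposite order, which gives the stochastic Magnus
expansion on $U(N)$, is not covered by our proofs.

\end{document}
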